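\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\title{When Shill-Proof and Non-Shill-Proof Equilibria Coexist in Public Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Marsh gave a public auction with one shill-proof and one non-shill-proof equilibrium in the model of Komo, Kominers, and Roughgarden. We determine when this can happen with three or more bidder positions, under his requirements of positive prices, strict incentives for real bidders, individual rationality, monotonicity, and pruning. For every membership probability in $(0,1)$ and every finitely supported value distribution with an atom at zero, some auction has both a shill-proof equilibrium and one with strictly profitable shilling if and only if there are at least three positive values. For suitable strictly regular distributions, the shill-proof equilibrium can be efficient and arbitrarily close to revenue optimal, or it can be strongly shill-proof, or the ratio of the two revenues can be arbitrarily large or small. The efficient version needs only two positions when the membership probability exceeds $1/2$.
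\end{abstract}

\section*{Overview}
Shill-proofness, as defined by Komo, Kominers, and Roughgarden (KKR), is a property of an equilibrium, and they raised the possibility that it holds in one equilibrium of an auction and fails in another \cite{KKR}. Marsh confirmed this with three positions, membership probability $1/2$, and one distribution with four positive values \cite{Marsh}. His auction is inefficient and suboptimal, and its two revenues differ by about $3.3\%$. We show that coexistence depends on none of these features.

There are $N$ positions, each real with probability $p$, and real values are i.i.d.\ from a finitely supported distribution $F$ with an atom at zero. All auctions are finite, deterministic, and public, with positive winning prices. A pure perfect Bayesian equilibrium is \emph{admissible} if all decisions of real bidders are strict and KKR's individual rationality, ex post monotonicity, and pruning conditions hold. A \emph{coexisting pair} consists of two admissible equilibria of one auction such that $E_0$ is weakly shill-proof and shilling is strictly profitable in $E_1$. Marsh's equilibria form such a pair. We write $R_0,R_1$ for the expected revenues and $\OPT$ for the optimal revenue. Section~\ref{sec:auction} gives the definitions in full.

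\begin{proposition}\label{prop:all}
Fix any $N\ge3$, any $p\in(0,1)$, and any $F$. Some auction has a coexisting pair if and only if $F$ has at least three positive values. The condition is necessary for every $N$.
\end{proposition}

\begin{proposition}\label{prop:opt}
Let $p\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $N\ge3$, or that $N=2$ and $p>1/2$. There is a strictly regular $F$ such that, for every $\varepsilon>0$, some auction has a coexisting pair in which $E_0$ is efficient and $R_0\ge\OPT-\varepsilon$. If real bidders may be indifferent and all other requirements are kept, then $R_0=\OPT$ is attained.
\item[(b)] Suppose that $N\ge3$. For some strictly regular $F$, some auction has a coexisting pair in which $E_0$ is strongly shill-proof.
\end{enumerate}
When $N\ge3$, these distributions have exactly three positive values and no position moves twice.
\end{proposition}

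\begin{proposition}\label{prop:rev}
Fix $N\ge3$ and $p\in(0,1)$. Consider all coexisting pairs, as the auction varies and $F$ ranges over strictly regular distributions with three positive values.
\begin{enumerate}
\item[(a)] The ratio $R_1/R_0$ has infimum $0$ and supremum $\infty$.
\item[(b)] For every $(\rho_0,\rho_1)\in[0,1]^2$, some pair satisfies
\[
\left|\frac{R_e}{\OPT}-\rho_e\right|\le\frac{8}{pN},\qquad e=0,1.
\]
\end{enumerate}
\end{proposition}

In Marsh's example, a shill bid changes a belief about a later position. Propositions~\ref{prop:all} and~\ref{prop:rev} use a different feedback. A shill bid removes the rivals of a bidder who has chosen to wait. If the bid is expected, more types wait. If more types wait, the bid becomes profitable.

\section{The model and the auction}\label{sec:auction}
Membership is independent across positions, and $R$ is the set of real positions. The support of $F$ is $0=v_0<v_1<\dots<v_m$, with masses $f_k>0$. Put $Q_k=f_k+\dots+f_m$ and $Q=Q_1$. The virtual values are
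\[
\varphi(v_k)=v_k-(v_{k+1}-v_k)\frac{Q_{k+1}}{f_k}\quad(k<m),\qquad \varphi(v_m)=v_m,
\]
and $F$ is strictly regular if they strictly increase.

An auction is a finite game tree with publicly observed moves. A terminal history either makes no sale or names a winner and a positive price. Losers pay nothing. A real bidder has quasilinear utility and does not observe the other positions' values or membership. The shills know $R$ and maximize the expected payment of real bidders. As in \cite{Marsh}, their belief is the prior conditioned on the past actions of real bidders, and their play must be optimal at every history among all joint continuations. An equilibrium is admissible if it has four properties.
\begin{itemize}
\item \emph{Strictness.} At each information set of a real bidder, any action other than the prescribed one is strictly worse.
\item \emph{Individual rationality.} When all positions are real, no winner pays more than its value.
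\item \emph{Ex post monotonicity.} When all positions are real, a bidder who wins both before and after one value is raised pays weakly more afterward.
\item \emph{Pruning.} Every history is reached at some value profile with all positions real. Each decision node has at least two actions, and is reached by two such profiles that differ only in the mover's value and give different outcomes.
\end{itemize}
Under pruning, conditioning determines all beliefs. A real bidder's belief about the other positions does not depend on its own value.

An equilibrium is \emph{weakly shill-proof} if, for every $R$, each shill uses the complete contingent strategy of a real bidder of value zero in its position. It is \emph{strongly shill-proof} if these strategies would also be optimal for shills who knew all real values. Shilling is \emph{strictly profitable} if, for some $R$, expected revenue would strictly fall were the shills to adopt the strategies of value zero. An equilibrium is \emph{efficient} if a real bidder of highest value wins whenever some real value is positive.

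We use the standard revenue bound of Myerson \cite{Myerson} in its discrete form \cite{Elkind}. Let $X_k$ and $U_k$ be the winning probability and expected utility of a real bidder of value $v_k$, with $U_0=0$. Imitation gives $U_{k+1}\ge U_k+(v_{k+1}-v_k)X_k$. Summing, its expected payment satisfies
\begin{equation}\label{eq:myerson}
\sum_k f_k(v_kX_k-U_k)\le\sum_k f_k\varphi(v_k)X_k,
\end{equation}
with equality exactly when each positive type is indifferent to imitating the next lower type. For regular $F$, the optimal revenue $\OPT$ is the expected maximum of zero and the real bidders' virtual values.

\paragraph{The gate auction.}
Call position $N$ the \emph{gate}, and split the other positions into nonempty groups $A$ and $B$. Choose a set $J$ with $A\subseteq J\subseteq A\cup B$, early prices $h_i$ for $i\in J$, and late prices $0<s<r<v_1$. Within each stage offers are made in index order, and an acceptance ends the auction.
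\begin{enumerate}
\item Each $i\in J$ is offered the item at $h_i$.
\item The gate passes or bids.
\item If the gate passed, each member of $B$ is offered the item at $s$. A bid cancels this stage.
\item Each member of $A$ is offered the item at $r$.
\item If the gate bid, it wins and pays $s$. Otherwise there is no sale.
\end{enumerate}
Write $\ell_i$ for the late price of $i$, so $\ell_i=r$ on $A$ and $\ell_i=s$ on $B$.

\section{Two equilibria}
For $e\in\{0,1\}$ and $i\in J$, choose a cutoff $\kappa_i^e\in\{v_2,\dots,v_m\}$. In both profiles, real bidders accept late offers exactly when their values are positive, and a real gate bids exactly when its value is positive. Shills decline all offers. The remaining prescriptions are as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
 & $E_0$ & $E_1$\\
\midrule
Real $i\in J$ accepts early & If its value is at least $\kappa_i^0$ & If its value is at least $\kappa_i^1$\\
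Shill gate bids & Never & If $A\subseteq R$ and $B\cap R\ne\varnothing$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Beliefs.}
Let $y_i^e$ be the probability in $E_e$ that a real $i\in J$ who has just declined its early offer will receive no late offer. When a shill gate moves, it regards real values as independent, and a real $i\in A$ as having positive value with probability
\[
\alpha_i^e=\Pr(v>0\mid v<\kappa_i^e)\in(0,1).
\]
A set $S\subseteq A$ of real bidders therefore contains a late buyer with probability
\[
\pi_e(S)=1-\prod_{i\in S}(1-\alpha_i^e).
\]

\begin{lemma}\label{lem:gate}
The profiles $E_0,E_1$ form a coexisting pair if the following two conditions hold. First, for each $e$, each $i\in J$, and each positive value $v$ in the support,
\begin{equation}\label{eq:real}
y_i^e(v-\ell_i)-(h_i-\ell_i)\quad\text{is positive if $v\ge\kappa_i^e$ and negative otherwise.}
\end{equation}
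Second,
\begin{equation}\label{eq:shill}
\max\Bigl\{\pi_0(A),\ \max_{S\subsetneq A}\pi_1(S)\Bigr\}<\frac sr<\pi_1(A).
\end{equation}
\end{lemma}

\section{Verification}
We prove Lemma~\ref{lem:gate} and then choose prices that satisfy its conditions.

\subsection{Real bidders}
Late prices lie strictly between $0$ and $v_1$, so all responses to late offers are strict. A real gate that bids wins with positive probability and then pays $s$, so its decision is strict as well. At an early offer, a positive type compares $v-h_i$ with $(1-y_i^e)(v-\ell_i)$. The difference is the expression in \eqref{eq:real}. Taking $v=v_1$ there shows that $h_i>\ell_i$, and so value zero strictly declines.

\subsection{Shills}
A shill that accepts an offer ends the auction with no revenue, so declining is optimal at every history. Consider a shill gate. Let $\beta$ be the probability that some real member of $B$ would accept a late offer. Then $\beta>0$ exactly when $B\cap R\ne\varnothing$. A bid earns $r\pi_e(A\cap R)$ and a pass earns $\beta s+(1-\beta)r\pi_e(A\cap R)$. The gain from bidding is
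\[
\beta\bigl(r\pi_e(A\cap R)-s\bigr).
\]
By \eqref{eq:shill}, this is never positive in $E_0$. In $E_1$ it is positive exactly when $A\subseteq R$ and $B\cap R\ne\varnothing$. The shills share their information and objective, so backward induction gives optimality among all joint strategies.

\subsection{Shill-proofness and KKR's conditions}
A real bidder of value zero declines every offer and passes at the gate. This is what shills do in $E_0$, which is thus weakly shill-proof. In $E_1$, let the gate be the only shill. Its node is reached with positive probability and its gain there is positive, so shilling is strictly profitable.

\paragraph{Individual rationality.}
Only positive types pay $r$ or $s$. A type that accepts early has $v-h_i>(1-y_i^e)(v-\ell_i)\ge0$.

\paragraph{Ex post monotonicity.}
A winner's price depends only on its own value. It is constant for positions outside $J$, and rises from $\ell_i$ to $h_i$ at the cutoff for $i\in J$.

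\paragraph{Pruning.}
Let all positions be real, and set unspecified values to zero. Position $i\in J$ buys early at value $v_m$. Position $i\in A\cup B$ buys late at value $v_1$, and for $i\in A$ this happens whether the gate has value $0$ or $v_1$. These two values of the gate also give the two histories in which every offer is declined. All terminal histories have now been listed. At each node, the profile from this list in which the mover takes the item has a different outcome once the mover's value is lowered to zero. This proves Lemma~\ref{lem:gate}.

\subsection{Prices for an arbitrary distribution}\label{sec:prices}
Let $N\ge3$ and $m\ge3$. Take $A=J=\{1\}$ and $B=\{2,\dots,N-1\}$, and drop the subscript $1$. The probability that $B$ contains a real bidder of positive value is $D=1-(1-pQ)^{N-2}$. A real position~1 misses its late offer exactly when this event occurs and the gate passes. On this event a shill gate passes in $E_0$ and bids in $E_1$. Hence
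\begin{equation}\label{eq:y}
y^0=(1-p+pf_0)D,\qquad y^1=pf_0D,\qquad K:=y^0/y^1>1.
\end{equation}
Choose $r\in(0,v_1)$ so close to $v_1$ that $K(v_1-r)<v_2-r$. Next choose $T_1\in(v_2,v_3)$ so close to $v_2$ that $T_1-r<K(v_2-r)$. Set
\[
h=r+y^1(T_1-r),\qquad T_0=r+\frac{T_1-r}{K}.
\]
The expression in \eqref{eq:real} equals $y^e(v-T_e)$, and our choices give
\[
v_1<T_0<v_2<T_1<v_3.
\]
Thus \eqref{eq:real} holds with $\kappa^0=v_2$ and $\kappa^1=v_3$. Condition \eqref{eq:shill} becomes
\[
\frac{f_1}{f_0+f_1}<\frac sr<\frac{f_1+f_2}{f_0+f_1+f_2},
\]
which some $s\in(0,r)$ satisfies. This proves sufficiency in Proposition~\ref{prop:all}. For example, if $N=3$, $p=1/2$, and $F$ is uniform on $\{0,1,2,3\}$, one may take $(h,r,s)=(7/8,\,4/5,\,1/2)$.

\section{Three positive values are necessary}
Consider any auction with an admissible, weakly shill-proof equilibrium $E_0$. For a history $\tau$, let $I_i(\tau)$ be the set of values whose strategies agree with the moves of $i$ in $\tau$. With all positions real, $\tau$ is reached exactly on $\prod_i I_i(\tau)$. Pruning makes each factor nonempty. Put $\mu_i(\tau)=\min I_i(\tau)$, and write $\tau k$ for $\tau$ followed by action $k$.

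Two facts hold in any admissible equilibrium. First, a type that follows its strategy throughout never pays more than its value, \emph{whatever the others do}. Indeed, the resulting terminal history is also reached by that type with all positions real. In particular, value zero never wins. Second, suppose that types $u<u'$ choose different actions at a node, with winning probabilities $x,x'$ and expected payments $t,t'$. Strictness gives $u(x'-x)<t'-t<u'(x'-x)$, and so
\begin{equation}\label{eq:cross}
x<x',\qquad t<t'.
\end{equation}

\begin{lemma}\label{lem:price}
If $I_i(\tau)$ contains exactly one positive value $u$, then $i$ pays the same price at all terminal histories after $\tau$ at which it wins.
\end{lemma}
\begin{proof}
We first show by backward induction that, from any history $\sigma$, value zero in position $j$ plays as value $\mu_j(\sigma)$ does. Only nodes at which $j$ moves need attention. After action $k$, value zero plays as $\mu_j(\sigma k)$, so its utility from $k$ is minus that type's expected payment. By \eqref{eq:cross} it selects the action of the least such type, which is $\mu_j(\sigma)$.

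Suppose the lemma fails, and let $\sigma$ be a longest extension of $\tau$ after which $i$ can win at two prices. Every win of $i$ after $\tau$ agrees with the strategy of type $u$, so the mover at $\sigma$ is some $j\ne i$. For each action $k$ after which $i$ can win, there is a single price $P_k$.

Take $R=\{i\}$. From $\sigma k$ the shills can steer type $u$ to a win, and they can earn nothing in any other way. Their equilibrium play therefore sells to type $u$ at $P_k$. By weak shill-proofness and the first paragraph, this is also the outcome when all positions are real with values $(u,\mu_{-i}(\sigma k))$. At $\sigma$, shill $j$ takes the action $k_0$ of type $\mu_j(\sigma)$, and optimality forces $P_{k_0}=\max_kP_k$. Choose $k$ with $P_k<P_{k_0}$. Passing from the profile for $k_0$ to the profile for $k$ raises only the value of $j$ and lowers the price paid by $i$. This contradicts monotonicity.
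\end{proof}

Now let $m\le2$ and let $E_1$ be any admissible equilibrium of the same auction. We claim that it has the same sets $I_i(\tau)$. Otherwise, take an earliest node $\tau$ at which some type in the mover's set $I=I_i(\tau)$ acts differently in the two equilibria. The set $I$ is common to both, and in each of them every action at $\tau$ is used by a type in $I$.

If $0\in I$, then value zero takes the same action in both. Its $E_0$ continuation earns zero in $E_1$, so a different action would violate strictness. If $I$ had just one positive value, that value would take the only other action in both equilibria. Hence $v_1,v_2\in I$.

Suppose $v_1$ and $v_2$ take the same action in one equilibrium. The only other action is then used by value zero alone, so $i$ never wins after it. In the other equilibrium some positive type takes that action and earns zero. Its strategy from the first equilibrium guarantees at least zero, contrary to strictness.

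Thus $v_1$ and $v_2$ take different actions in each equilibrium, and they must exchange actions between the two. By \eqref{eq:cross}, $i$ can win after each of these two actions. By Lemma~\ref{lem:price}, each carries a single price. In either equilibrium, let $P,P'$ be the prices of the actions taken by $v_1,v_2$, and let $x<x'$ be their winning probabilities. Then $P\le v_1$ and $x(v_1-P)>x'(v_1-P')$, which imply $P<P'$. So $v_1$ takes the cheaper action in both equilibria, and no exchange is possible. The claim follows.

Consequently each real type, including value zero, responds identically in the two equilibria to any behavior of the others. For every $R$ the shills face the same problem in $E_1$ as in $E_0$, and the strategies of value zero solve it. Shilling is not strictly profitable in $E_1$. This completes the proof of Proposition~\ref{prop:all}.

\section{Optimal and strongly shill-proof auctions}\label{sec:opt}
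We list nominal prices, and the winner pays the listed price less $\varepsilon$. All other parameters are fixed first, and then $\varepsilon>0$ is taken small. Shill revenues are computed at $\varepsilon=0$. Each comparison for a shill is strict, or involves identical revenues, or is against zero revenue, so it persists for small $\varepsilon$.

The first two constructions use Marsh's idea that a shill's action can carry information about whether a later position is real \cite{Marsh}. Their distribution is
\begin{equation}\label{eq:F}
\begin{array}{c|cccc}
v&0&a&b=a+1&c\\\hline
\text{mass}&\eta&f&f&c^{-2}
\end{array}
\qquad f=\frac{1-\eta-c^{-2}}2,
\end{equation}
where $a\ge2$ and $\eta\le1/8$ are fixed and $c$ is large. Then $Q=1-\eta$ and $f>1/4$. We have $\varphi(0)<0$ and $\varphi(c)=c$, while $\varphi(a)\to a-1$ and $\varphi(b)\to b$ as $c\to\infty$. Thus $F$ is strictly regular and every positive value has positive virtual value.

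\subsection{An optimal auction with three or more positions}\label{sec:optN}
Take $\eta=4^{-N-1}$ and $a=(1-p/2)/\eta>2\cdot4^N$. The positions move once each, in order. Call $1,\dots,N-3$ the \emph{front} positions. A position $i<N$ may always pass. Its other options depend on the standing bid.
\begin{itemize}
\item If no bid stands, it may place a low bid with price $a$ or a high bid with price $h_i$.
\item If a low bid stands, it may replace that bid by a high bid with price $b$.
\item If a high bid stands, it may buy outright at $c$.
\end{itemize}
Position $N$ is offered the item at $c$ if a high bid stands, at $b$ if a front position's low bid stands, and at $a$ otherwise. If nobody buys, the standing bidder, if any, wins at the price of its bid. Define
\[
x_i^H=(1-pQ_3)^{N-i},\qquad
x_i^L=\begin{cases}(1-pQ_2)^{N-i},&i\le N-3,\\(1-pQ_2)^{N-1-i}(1-pQ),&i=N-2,\,N-1,\end{cases}
\]
and set $h_i=b-x_i^L/x_i^H\in(a,b)$.

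In $E_0$, shills always pass or decline. If no bid stands, a real $i<N$ passes at value $0$, bids low at $a$, and bids high at $b$ and $c$. At any other node a real bidder has one alternative to passing, and takes it exactly when its value is at least the nominal price. Profile $E_1$ makes two changes, both at histories with no standing bid. A shill in position $N-2$ bids low if $N-1$ and $N$ are both real. A real position $N-1$ of value $b$ bids low.

\paragraph{Real bidders.}
Where there is one alternative to passing, it wins with positive probability at a fixed price outside the support, so the prescribed choice is strict. With no standing bid, the utilities of $i<N$ in $E_0$ are
\[
0,\qquad x_i^L(v-a+\varepsilon),\qquad x_i^H(v-h_i+\varepsilon).
\]
Their upper envelope has breakpoints $a-\varepsilon$ and $b-\varepsilon$, as required. These are also the utilities in $E_1$ for $i\le N-2$, since earlier moves reveal nothing about later positions and play after a bid is unchanged. In $E_1$, a real position $N-1$ that sees no bid believes position $N$ to be real with probability
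\begin{equation}\label{eq:q}
q=p\cdot\frac{p\eta}{p\eta+(1-p)^2}\in(0,p).
\end{equation}
Its low and high bids win with probabilities $1-qQ$ and $1-qQ_3$. Their ratio exceeds $x_{N-1}^L/x_{N-1}^H$, so value $b$ strictly prefers the low bid. Since $q$ does not depend on $c$, value $c$ strictly prefers the high bid when $c$ is large. Values $0$ and $a$ keep their strict choices.

\paragraph{Shills.}
Buying earns nothing, and so does bidding when no later position is real. Suppose some later position is real, and let $w$ be the largest later real value. A high bid earns at most $N/c$. Where a high bid is available, passing from then on earns at least $af$, because the first later real bidder has value $b$ with probability $f$. High bids are therefore inferior.

A low bid in a front position excludes all bidders of value $a$, so it earns at most $b\Pr(w\ge b)+N/c$. Passing from then on earns at least $a\Pr(w\ge a)$. The advantage of passing is at least $af^N-1-N/c>0$. A low bid in position $N-1$ leaves the final offer unchanged and ties with passing.

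It remains to consider a low bid in position $N-2$. If $N-1$ is a shill, this too ties with passing. For the other cases, the revenues as $c\to\infty$ are below, where in the limit $f=Q/2$ and $h=h_{N-1}=a+pQ$.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Later real positions & Pass, $E_0$ & Pass, $E_1$ & Low bid\\
\midrule
Only $N-1$ & $f(a+h)$ & $2fa$ & $fb$\\
Both $N-1,N$ & $\eta Qa+f(a+h)$ & $\eta Qa+2fa$ & $(\eta+f)Qa+fb$\\
\bottomrule
\end{tabular}
\end{center}
Passing is strictly better in the first row. In the second, the gains from bidding in $E_0$ and $E_1$ are respectively
\[
f(b-h-\eta a)=fp\bigl(\tfrac12-Q\bigr)<0,\qquad f(1-\eta a)=\frac{fp}2>0.
\]
For large $c$, both profiles are thus equilibria, $E_0$ is weakly shill-proof, and shilling is strictly profitable in $E_1$.

\paragraph{KKR's conditions.}
No type commits to a price above its value. Every action is used by some type in both equilibria, and no position moves twice, so every history is reached. When later values are zero, the mover loses at value $0$ and wins at value $c$. For monotonicity, order the states of the auction by
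\[
\text{no bid}<\text{low bid of $N-2$ or $N-1$}<\text{low bid of a front position}<\text{high bid}<\text{sold}.
\]
In both equilibria, the state after a real move is weakly increasing in the preceding state and in the mover's value. A winner's price is a weakly increasing function of the state it faced and its own value. Monotonicity follows.

\paragraph{Efficiency and revenue.}
Consider $E_0$ and record shill values as zero. A buyer at price $c$ has the highest possible value. A winning high bidder has value at least $b$, while the other values are at most $b$. If no high bid is placed, all positions before $N$ have value at most $a$. Position $N$ then wins if its value is at least $b$, and otherwise a bidder of value $a$ wins if there is one. So $E_0$ is efficient and its expected virtual surplus is $\OPT$.

At $\varepsilon=0$, each positive type is indifferent at every node between its action and that of the next lower type. Equality holds in \eqref{eq:myerson}, and $R_0=\OPT$. The strategies do not depend on $\varepsilon$, so $R_0\ge\OPT-\varepsilon$ for small $\varepsilon>0$. All the checks above except strictness remain valid at $\varepsilon=0$.

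\subsection{A strongly shill-proof auction}
Use \eqref{eq:F} with $a=2$ and $\eta=p/8$, and put $h=a+pQ\in(a,b)$. Positions $1,\dots,N-3$ are offered the item at $h$ in turn. Position $N-2$ passes or places a standing bid with price $a$. Position $N-1$ may pass or buy outright at $h$. If no bid stands, it may instead place a standing bid with price $a$. Position $N$ is then offered the item at $a$. If it declines, the standing bidder, if any, wins.

In $E_0$, shills pass or decline. A real bidder buys at $h$ if it can and its value is at least $b$. Otherwise it takes an available option with price $a$ exactly when its value is positive. In $E_1$, a shill in position $N-2$ bids when $N-1$ and $N$ are both real, and a real position $N-1$ of value $b$ places a standing bid whenever it can. Nothing else changes.

The only real choice that depends on beliefs is that of $N-1$ when no bid stands. Its utilities are $0$, $(1-q'Q)(v-a+\varepsilon)$, and $v-h+\varepsilon$. In $E_0$ we have $q'=p$, and the breakpoints are $a-\varepsilon$ and $b-\varepsilon$. In $E_1$ we have $q'=q$ from \eqref{eq:q}, and for large $c$ the second breakpoint lies strictly between $b$ and $c$. All real choices are strict.

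A shill earns nothing by buying, and a standing bid of a shill in position $N-1$ does not affect revenue. The gain from a shill bid in position $N-2$ is zero if $N-1$ is a shill. If $N-1$ is real and $N$ is not, it is $-fa$ in $E_0$ and $f(pQ-a)<0$ in $E_1$. If both are real, it is
\[
-f\eta a<0\quad\text{in }E_0,\qquad f(pQ-\eta a)=fp\bigl(Q-\tfrac14\bigr)>0\quad\text{in }E_1.
\]
Individual rationality and pruning follow as in Section~\ref{sec:optN}. Only position $N-1$ has two possible prices. Its price is weakly increasing in its own value and that of $N-2$, and depends on no other value. We therefore have a coexisting pair.

In $E_0$, each real bidder has at most one price that it can pay, determined by its position and value. When the shills pass, revenue equals the largest of these prices. No other play earns more at any value profile, which proves Proposition~\ref{prop:opt}(b).

\subsection{An optimal auction with two positions}
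Let $p>1/2$ and let $M$ be large. The values $0,2,3,M,M+1$ have masses $\eta,f,f,\eta,\eta$, where $\eta=M^{-2}$ and $f=(1-3\eta)/2$. Then $\varphi(0)<0$, and the other virtual values are $1+o(1)$, $3+o(1)$, $M-1$, and $M+1$. Put $x^L=1-pQ$, $x^H=1-2p\eta$, and $h=3-x^L/x^H\in(2,3)$. Position~1 has three actions, called $0$, $L$, and $H$.
\begin{itemize}
\item After $0$ or $L$, position~2 is offered the item at $2$. If it declines, there is no sale after $0$, and position~1 wins at $2$ after $L$.
\item After $H$, position~2 passes or challenges. A pass lets position~1 win at $h$. After a challenge, position~1 is offered the item at $M+1$. If it declines, position~2 wins at $M$.
\end{itemize}
Real bidders accept an offer when their value is at least its nominal price, and a real position~2 challenges when its value is at least $M$. By increasing value, a real position~1 plays $(0,L,H,H,H)$ in $E_0$ and $(0,L,L,H,H)$ in $E_1$. Shills imitate value zero, except that in $E_1$ a shill in position~2 challenges when position~1 is real.

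\paragraph{Real bidders.}
Responses to offers are strict. So is the decision to challenge, since value $M$ plays $H$ and then declines in both profiles. Position~1 compares
\[
0,\qquad x^L(v-2+\varepsilon),\qquad z_e(v-h+\varepsilon)+(1-z_e)\max\{0,\,v-M-1+\varepsilon\},
\]
where $z_0=x^H$ and $z_1=p(1-2\eta)<x^H$. In $E_0$ the best action changes at $2-\varepsilon$ and $3-\varepsilon$. In $E_1$, values $0$ and $2$ keep their strict choices and value $3$ strictly prefers $L$. Since $z_1-x^L\to2p-1>0$ and $h<3$, values $M$ and $M+1$ strictly prefer $H$ for large $M$.

\paragraph{Shills.}
Declining an offer is always optimal, and all revenues vanish when both positions are shills. Against a real position~2, a first shill earns $2Q$ from $0$ or $L$ and only $2\eta M$ from $H$. After a real position~1 plays $H$, a second shill earns $h\in(2,3)$ by passing. A challenge earns $(M+1)\eta/(f+2\eta)=o(1)$ in $E_0$ and $(M+1)/2$ in $E_1$. Both prescriptions are optimal, and the one in $E_1$ is strictly profitable.

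\paragraph{KKR's conditions and revenue.}
Winners pay at most their values. Position~1's price moves upward through $2,h,M+1$ as either value rises, and position~2's price moves upward through $2,M$. The profiles in $\{0,2,M,M+1\}\times\{0,M\}$ reach all terminal histories in both equilibria, and they show that the mover's value can change the outcome at each node.

In $E_0$, position~2 wins against values $0$ and $2$ when its value is at least $2$, and against values $3$ and $M$ when its value is at least $M$. In all other cases position~1 wins if its value is positive. This is efficient. At $\varepsilon=0$, value $3$ in position~1 is indifferent between $H$ and $L$. Any other difference between adjacent types consists of the higher type winning at a price equal to its value. Equality holds in \eqref{eq:myerson}, and Proposition~\ref{prop:opt}(a) follows as before.

\section{Revenue and interpretation}
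To prove Proposition~\ref{prop:rev}, return to the gate auction with $J=A\cup B$ and $r=1/2$. Fix $M\ge2$, let $W$ be large, and use the distribution
\[
\begin{array}{c|cccc}
v&0&1&W&W^2\\\hline
\text{mass}&M^{-2}&1-M^{-2}-M/W-W^{-3}&M/W&W^{-3}
\end{array}
\]
Here $Q=1-M^{-2}\ge3/4$. As $W\to\infty$,
\[
\varphi(0)=1-M^2,\qquad \varphi(1)\to1-M/Q\in(1-M^2,0),\qquad \varphi(W)=W-O(1).
\]
Thus $F$ is strictly regular for large $W$, and $\OPT\to NpM$.

Whatever the cutoffs, $y_i^e$ converges to the corresponding probability $\bar y_i^e$ in the game where real values are $0$ or $1$, the latter with probability $Q$, and no early offer is accepted. These limits are positive, and
\begin{equation}\label{eq:order}
\bar y_i^1<\bar y_i^0\quad(i\in A),\qquad \bar y_i^0<\bar y_i^1\quad(i\in B).
\end{equation}
Indeed, the two limiting profiles differ only by additional bids of the gate. These can only help a member of $A$ to receive a late offer, and can only hinder a member of $B$. Each effect occurs with positive probability when the gate is the only shill.

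Choose $\lambda_i\in(0,1)\setminus\{\bar y_i^0,\bar y_i^1\}$ for each $i\in J$. Say that $i$ \emph{switches} if $\lambda_i$ lies between these two limits, and suppose some member of $A$ switches. Set $h_i=\lambda_iW$. Take $\kappa_i^e=W$ if $\lambda_i<\bar y_i^e$, and $\kappa_i^e=W^2$ otherwise. For large $W$, condition \eqref{eq:real} holds for every $s\in(0,r)$. By \eqref{eq:order}, $\alpha_i^1\ge\alpha_i^0$ on $A$, with strict inequality for a switching member. Hence $\pi_1(A)>\pi_0(A)$. Since $\pi_1$ strictly increases under inclusion, some $s$ satisfies \eqref{eq:shill}, and Lemma~\ref{lem:gate} gives a coexisting pair.

The expected early payment of position $i$ tends to $pM\lambda_i$ if $\lambda_i<\bar y_i^e$, and to zero otherwise. All other sales contribute at most $1/2$ in total. For large $W$, therefore,
\begin{equation}\label{eq:rev}
\left|\frac{R_e}{\OPT}-\frac{S_e}{N}\right|\le\frac1{pM},\qquad\text{where}\quad S_e=\sum_{i:\ \lambda_i<\bar y_i^e}\lambda_i.
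\end{equation}

For part (a), take $A=\{1\}$ and $M$ large. Formula \eqref{eq:y} gives $\bar y_1^1\le M^{-2}$ and $\bar y_1^0\ge\frac34p(1-p)$. Every $i\in B$ has $\bar y_i^e\ge pQ$, and its first member has $\bar y_2^0=pQ$ and $\bar y_2^1=pQ+p(1-p)$. Set every $\lambda_i$ equal to $1/M$, with one exception.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Exception & $S_0$ & $S_1$\\
\midrule
$\lambda_1=p(1-p)/2$ & At least $p(1-p)/2$ & At most $N/M$\\
$\lambda_2=p$ & At most $N/M$ & At least $p$\\
\bottomrule
\end{tabular}
\end{center}
Position~1 switches in both rows, and both revenues are positive. Letting $M\to\infty$ in \eqref{eq:rev} proves part (a).

For part (b), take $M=N$. One group $G$ has $N-2$ members and the other has one. Let $G=A$ if $\rho_0\ge\rho_1$, and $G=B$ otherwise. By \eqref{eq:order}, the larger limit for each member of $G$ belongs to the equilibrium with the larger target. Put $u_i=\min_e\bar y_i^e$. A member of $G$ receives a late offer only if no earlier member is real with positive value, so
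\[
\sum_{i\in G}(1-u_i)\le\sum_{j\ge0}(1-pQ)^j\le\frac2p.
\]
Let $k_e=\lfloor(N-2)\rho_e\rfloor$. Give the first $\min(k_0,k_1)$ members of $G$ the fraction $\lambda_i=(1-1/N)u_i$. Let the next $|k_0-k_1|$ members switch, and give the rest $\lambda_i=u_i/N$. The contribution of $G$ to $S_e$ then lies between $k_e-1-2/p$ and $k_e+1$. Finally, make the member of the other group switch, and change the first member of $A$ to a switching one if necessary. The first step adds at most $1$ to $S_e$, and the second changes it by at most $1$. Since $N\rho_e-3\le k_e\le N\rho_e$, we obtain
\[
|S_e-N\rho_e|\le5+\frac2p\le\frac7p.
\]
Together with \eqref{eq:rev}, this proves Proposition~\ref{prop:rev}.

With many positions, then, either equilibrium can collect almost all of the optimal revenue while the other collects almost none. As Marsh notes for his example, such a gap compares different real strategies and does not measure the shills' gain within an equilibrium. The multiplicity is nevertheless due to the shills in the auction of Section~\ref{sec:prices}. If they are forced to pass and decline, the real strategies of $E_0$ are the only equilibrium ones.

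The two forms of Proposition~\ref{prop:opt}(a) cannot be merged. Equality in \eqref{eq:myerson} leaves a position's lowest winning type with zero utility, which it could also get by imitating value zero, so exact optimality rules out strictness. Two positions are also the fewest possible, since profitable shilling needs a shill and a real bidder. For $N=2$ we have not determined which distributions allow coexistence, or whether any does when $p\le1/2$.

Like Marsh's, our auctions are asymmetric and tailored to the distribution, and some shill choices are tied. Unlike his, the gate auction lets some positions move twice. The efficient auctions break ties by a priority that depends on the tied value, so they are not orderly in the sense that KKR adopt from Akbarpour and Li \cite{AL}. Neither is Marsh's. Among orderly public optimal auctions for a regular distribution, KKR show that only the Dutch auction with an optimal reserve is strongly shill-proof \cite{KKR}, and we claim no optimality in Proposition~\ref{prop:opt}(b). The challenge in our two-position auction acts as a reserve price chosen after bids are seen, a role for shill bids studied by Graham, Marshall, and Richard \cite{GMR}. Outside KKR's framework, Marsh points to earlier coexistence in Lamy's model with endogenous participation and costly shilling \cite{Lamy}.

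\end{document}
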